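# Logarithmic dependence on the regularization parameter in Crank–Nicolson and parallel-in-time approximation of time-invariant tracking problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed parabolic optimal control admits parallel-in-time (PinT) solvers whose convergence rate is independent of the regularization parameter $\gamma$. This paper asks how many coupled time steps are needed as $\gamma\to0$ when the control and observation operators are general. The setting is unconstrained quadratic tracking on $(0,1)$, without terminal cost, for any linear time-invariant system whose transfer function is bounded on $\operatorname{Re}s>1$.

For targets that are $H^1$ in time, $N$ Crank–Nicolson steps give the optimal value, and a reconstructed control attains it, up to an error $\mathcal O((N^{-1}\log(N/\gamma))^{2/3})$. Neither controllability nor regularity of the solution is assumed. Over this class of systems the rate is sharp when $1/\gamma$ lies between a fixed power of $N$ and $e^{2N}$. Moreover, a deterministic method that samples the transfer function needs order $\log(1/\gamma)$ samples in the worst case. For the spatially continuous heat equation with separated control and observation regions and $H^3$ targets, the error is $\mathcal O(N^{-2}\log^{11}(N/\gamma))$.

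For $L^2$ targets, a one-round PinT method is constructed from independent shifted problems, each with a number of steps logarithmic in $1/\gamma$. Up to a tolerance and the energy of the target outside a chosen frequency band, its control is as good as the optimum of a problem that starts and ends slightly later. The spatial discretization error is not considered.

## 1. Introduction

Let $U$ and $Y$ be Hilbert spaces. Given a target $g$ and a parameter $\gamma>0$, the problem studied here is

$$
V=\min_u\mathcal J(u),\qquad \mathcal J(u)=\|\mathcal Cy-g\|_{L^2(0,1;Y)}^2+\gamma\|u\|_{L^2(0,1;U)}^2, \tag{1.1}
$$

where the state solves

$$
y_t+Ay=\mathcal Bu,\qquad y(0)=0 .
$$

In the model case, $A$ is the diffusion operator $-\nabla\cdot(a\nabla)$ on a domain $\Omega$, or its central difference matrix $L_h$. The operator $\mathcal B$ extends by zero from a control region $\Omega_c$, and $\mathcal C$ restricts to an observation region $\Omega_o$. A source term and an initial value can be removed by subtracting the uncontrolled response from $g$.

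The dynamics enter (1.1) only through the transfer function $G(s)=\mathcal C(s+A)^{-1}\mathcal B$. Indeed $\mathcal Cy=G(\partial_t)u$, where $G(\partial_t)$ multiplies Laplace transforms by $G$. We allow any $G$ with the following property.

**(A)** $G(s):U\to Y$ is holomorphic on $\operatorname{Re}s>1$, and $\|G(s)\|\le M$ there.

If $-A$ generates a contraction semigroup and $\|\mathcal B\|,\|\mathcal C\|\le1$, then (A) holds with $M=1$. Rescaling a horizon $T$ to $1$ gives $M=T$. In the model case $M$ therefore does not depend on $a$, $h$, $\Omega_c$ or $\Omega_o$. Dissipative transport and wave equations are covered too.

Let $B_1$ and $B_2$ be the $N\times N$ lower bidiagonal matrices with diagonal $1$ and subdiagonal $-1$ and $1$, respectively. For a step size $\tau$, put $D=\frac2\tau B_2^{-1}B_1$. In terms of averages of consecutive time levels, the Crank–Nicolson optimality system for (1.1) is

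$$
\begin{bmatrix} I\otimes\mathcal C^*\mathcal C&(D\otimes I+I\otimes A)^*\\ D\otimes I+I\otimes A&-\gamma^{-1}I\otimes\mathcal B\mathcal B^*\end{bmatrix}
\begin{bmatrix}\mathbf y\\ \mathbf p\end{bmatrix}
=\begin{bmatrix}(I\otimes\mathcal C^*)\mathbf g\\0\end{bmatrix}. \tag{1.2}
$$

For $\mathcal B=\mathcal C=I$ this is, up to scaling, the symmetrized system of Lin and Wu [1]. A related symmetrization appears in [2]. Lin and Wu combine the matching Schur complement of [3] with an $\alpha$-circulant approximation and obtain a PinT solver whose rate is independent of $\tau$, $h$ and $\gamma$. In their locally controlled example, however, the iteration count grows as $\gamma$ decreases.

The convergence theory of other diagonalization methods [4–8] also concerns control and observation on the whole domain. Robust operator preconditioners for limited observation are given in [9]. Overlapping decomposition in time [10] relies on decay of sensitivities, and parallel dynamic programming [11] works with dense matrices of the size of the state.

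A $\gamma$-independent iteration count gives a $\gamma$-insensitive method only if $N$ itself can be kept small. The Crank–Nicolson estimates of [12–14] treat $\gamma$ as fixed. The usual perturbation argument multiplies the discretization error of $G(\partial_t)$ by a negative power of $\gamma$, and so asks for a step size that is a power of $\gamma$; compare [15, 16]. A logarithmic coupling between step size and noise level is known for the one-dimensional sideways heat equation [17]. We know of no comparable result for general control and observation operators.

Put

$$
\kappa=\max\{1,M/\sqrt\gamma\},\qquad \ell=\log(e\kappa N).
$$

This paper makes three contributions.

1. **Error bounds.** Under (A), for $g\in H^1(0,1;Y)$ and $N\ge6\ell$, the error in the optimal value is at most an absolute constant times $(\ell/N)^{2/3}\|g\|_{H^1}^2$. The same bound holds for the squared error of $(\sqrt\gamma u,\mathcal Cy)$ and for the excess cost of a reconstructed control (Theorem 6). For the heat equation with separated regions and $g\in H^3$, the errors are of order $\tau^2\ell^{11}$ (Theorem 8).

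2. **A PinT method.** Under (A), for $g\in L^2$, one round of independent systems (1.2) with shifted operators $A+i\omega_j$ gives a control that competes with the optimum of a slightly delayed problem (Theorem 10). The number of steps in each system is logarithmic in $\kappa$ and independent of the frequency band to be resolved. The delay costs little for $H^1$ targets and, in the mean, for stationary random targets (Proposition 11).

3. **Lower bounds.** In the worst case over (A), the rate $(\ell/N)^{2/3}$ cannot be improved, and order $\log\kappa$ evaluations of $G$ are necessary for any deterministic method (Theorems 12 and 13).

Several ingredients are classical. The correspondence between the Cayley transform and Laguerre expansions is found in [18, 19], and related expansions are used for Riccati equations in [20]. The exponent $2/3$ is familiar from rational approximation of semigroups [21]. The filter bank is of the type in [22], and splitting least squares problems into frequency bands is common in adaptive filtering [23]. What is added here is a transfer of whole trajectories between the continuous and discrete finite-horizon problems. After a short delay its defect is exponentially small, which absorbs the factor $\gamma^{-1/2}$.

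Section 2 defines the discrete problem, the reconstruction and the PinT method. Sections 3 and 4 analyze them. Section 5 gives examples and lower bounds, and Section 6 concludes.

## 2. The Discrete Problem, the Reconstructed Control and the Proposed PinT Method

All spaces are complex, and $\|\cdot\|_I$ denotes the $L^2$ norm on a time interval $I$. The symbol $\lesssim$ hides an absolute constant.

Let $N\tau\le1$, and put

$$
\mu=\frac2\tau,\qquad s(z)=\mu\frac{1-z}{1+z},\qquad b(s)=\frac{\mu-s}{\mu+s}.
$$

The matrix $D$ is the function $s$ evaluated at the lower shift matrix. As in convolution quadrature [24], let $G(D)$ be the block lower triangular Toeplitz matrix formed from the first $N$ Taylor coefficients of $G(s(z))$. With $\|\mathbf u\|_\tau^2=\tau\sum_n\|u_n\|^2$, system (1.2) is the optimality system of

$$
V_\tau=\min_{\mathbf u\in U^N}\ \|G(D)\mathbf u-\mathbf g\|_\tau^2+\gamma\|\mathbf u\|_\tau^2 . \tag{2.1}
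$$

Let $L_n$ be the Laguerre polynomials and $\lambda_n(t)=(-1)^n\mu e^{-\mu t}L_n(2\mu t)$. The functions $\sqrt\tau\lambda_n$, $n\ge0$, form an orthonormal basis of $L^2(0,\infty)$, and [25, Chapter V]

$$
\sum_{n\ge0}\lambda_n(t)z^n=\frac{\mu}{1+z}e^{-ts(z)},\qquad \int_0^\infty e^{-st}\lambda_n(t)\,dt=\frac{\mu}{\mu+s}b(s)^n. \tag{2.2}
$$

In particular, $b(\partial_t)$ is the isometry of $L^2(0,\infty)$ that maps $\lambda_n$ to $\lambda_{n+1}$. Define

$$
(\Lambda x)_n=\int_0^\infty\lambda_n(t)x(t)\,dt,\qquad (Qx)_n=\frac1\tau\int_{n\tau}^{(n+1)\tau}x(t)\,dt .
$$

Unless stated otherwise, only the indices $0\le n<N$ are kept. Given a delay $\delta\in(0,1]$, put $t_0=N\tau+\delta$ and

$$
(E\mathbf u)(t)=\tau\sum_{n=0}^{N-1}u_n\,\lambda_{N-1-n}(t_0-t),\qquad t<t_0. \tag{2.3}
$$

The map $E$ is an isometry into $L^2(-\infty,t_0)$. When $N\tau=1$ and $\mathbf u$ solves (2.1) with $\mathbf g=Qg$, the *reconstructed control* is $\hat u=(E\mathbf u)|_{(0,1)}$.

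The PinT method has three parameters: a delay $\delta\in(0,\frac12]$, an integer $m\ge2$ and a bandwidth $\omega_*>0$. Set

$$
N=\lceil30m\delta^{-3/2}\rceil,\quad \tau=\frac{1-\delta}N,\quad \omega_j=\frac{2\pi j}\delta,\quad P=\Big\lceil\frac{\delta\omega_*}{2\pi}\Big\rceil+3m, \tag{2.4}
$$

so that $t_0=1$. Let $w\ge0$ be the uniform B-spline of order $m$ on $[0,\delta]$, normalized by $\delta\|w\|^2=1$. It satisfies $w(t)=w(\delta-t)$, and its Laplace transform is

$$
\hat w(s)=c_0\Big(\frac{1-e^{-s\delta/m}}{s\delta/m}\Big)^m,\qquad 0<c_0\le1. \tag{2.5}
$$

On $L^2(\mathbb R)$, define the filters

$$
(S_jx)(t)=\int_0^\delta w(t')e^{-i\omega_jt'}x(t+t')\,dt' .
$$

Each $S_j^*$ is causal. Parseval's identity on $[0,\delta]$ gives $\sum_j|\hat w(i\omega-i\omega_j)|^2=1$ for all real $\omega$. Hence

$$
\sum_{j\in\mathbb Z}S_j^*S_j=I. \tag{2.6}
$$

Let the target be given on $(0,1+\delta)$ and extended by zero. The method consists of three steps.

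- **Step (a).** For $|j|\le P$, form $\mathbf g^{(j)}=E^*(e^{-i\omega_jt}S_jg)$.
- **Step (b).** For $|j|\le P$, solve (2.1) with data $\mathbf g^{(j)}$ and transfer function $G(s+i\omega_j)$. Call the solution $\mathbf u^{(j)}$.
- **Step (c).** Return $u_{\rm PinT}=\sum_{|j|\le P}S_j^*\big(1_{(0,1)}e^{i\omega_jt}E\mathbf u^{(j)}\big)$ on $(0,1)$.

Steps (a) and (c) are scalar transforms in time and do not involve the dynamics. Step (b) consists of $2P+1$ independent copies of (1.2), with $A$ replaced by $A+i\omega_j$.

## 3. Error Bounds with Logarithmic Dependence on the Regularization Parameter

Both (1.1) and (2.1) are orthogonal projection problems. Put $H=\gamma^{-1/2}G$ and $X=U\oplus Y$. For a scaled control $v=\sqrt\gamma u$, write $[v]=(v,H(\partial_t)v)$. By (A) and the Paley–Wiener theorem, $H(\partial_t)$ is causal, commutes with translations, and satisfies

$$
\|e^{-t}[v]\|_{(-\infty,t_1)}\le2\kappa\|e^{-t}v\|_{(-\infty,t_1)},\qquad t_1\le\infty . \tag{3.1}
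$$

Define the closed subspaces

$$
\mathcal G=\{[v]|_{(0,1)}:v=0\text{ for }t<0\},\qquad \mathcal G_\tau=\{(\mathbf v,H(D)\mathbf v):\mathbf v\in U^N\}.
$$

The optimal pair $x=(\sqrt\gamma u,G(\partial_t)u)$ is the projection of $f=(0,g)$ onto $\mathcal G$, and $V=\|f-x\|^2$. Likewise, (2.1) projects $(0,\mathbf g)$ onto $\mathcal G_\tau$.

We shall use the following *reversal principle*. Reverse time and exchange the two components of $X$. Then $\mathcal G^\perp$ and $\mathcal G_\tau^\perp$ become the spaces $\mathcal G$ and $\mathcal G_\tau$ of the transfer function $-H(\bar s)^*$, which obeys the same bounds as $H$. When $N\tau=1$, this operation commutes with $Q$.

**Lemma 1.** *If $v=0$ for $t<0$ and $e^{-t}v\in L^2$, then $\Lambda[v]\in\mathcal G_\tau$. If $\xi=(\mathbf v,H(D)\mathbf v)$, then $E\xi=[E\mathbf v]$ on $(-\infty,t_0)$.*

**Proof.** For small $|z|$ we have $\operatorname{Re}s(z)>1$. By (2.2),

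$$
\sum_{n\ge0}(\Lambda v)_nz^n=\frac\mu{1+z}\hat v(s(z)).
$$

Replacing $v$ by $H(\partial_t)v$ multiplies this series by $H(s(z))=\sum_kH_kz^k$. This proves the first claim.

For $\operatorname{Re}s>1$ and $v_0\in U$, the operator $H(\partial_t)$ maps $e^{st}v_0$ to $e^{st}H(s)v_0$ on $(-\infty,t_0)$. Comparing coefficients in (2.2) shows that it maps $\lambda_n(t_0-t)v_0$ to $\sum_{k\le n}\lambda_{n-k}(t_0-t)H_kv_0$. Insertion into (2.3) gives the second claim. ∎

**Lemma 2.** *For $\zeta\in\mathbb C$ and $0<\eta\le1$,*

$$
|\lambda_n(\zeta)|\le\frac{2\mu}\eta\exp\Big(n\eta+\mu\frac{|\zeta|-\operatorname{Re}\zeta}{\sinh\eta}-\mu\operatorname{Re}\zeta\,\tanh\frac\eta2\Big). \tag{3.2}
$$

*If $q:=\delta^{3/2}/\tau\ge3$, then*

$$
\|e^t\lambda_n\|_{(t_0,\infty)}\le7\tau^{-1}e^{-q/2},\qquad 0\le n<N. \tag{3.3}
$$

**Proof.** The map $s$ sends the circle $|z|=e^{-\eta}$ onto the circle with centre $\mu\coth\eta$ and radius $\mu/\sinh\eta$. On the first circle $|1+z|\ge\eta/2$. Cauchy's estimate applied to (2.2) gives (3.2).

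Now take $\eta=\sqrt\delta$ and real $t\ge t_0$. We have $n<\mu N\tau/2$, $\tanh(\eta/2)\ge\eta/2-\eta^3/24$ and $\eta^2\le t-N\tau$. The exponent in (3.2) is therefore at most

$$
\mu\Big(\frac{\eta^3}{24}-\frac{11}{24}\eta(t-N\tau)\Big)\le-\frac{5q}{6\delta}(t-N\tau).
$$

Since $q/\delta\ge3$ and $N\tau\le1$, it follows that

$$
e^t|\lambda_n(t)|\le\frac{4e}{\tau\sqrt\delta}\exp\Big(-\frac q{2\delta}(t-N\tau)\Big).
$$

The $L^2(t_0,\infty)$ norm of the right side is $4e\,\tau^{-1}q^{-1/2}e^{-q/2}$, which gives (3.3). ∎

From now on let $\varepsilon=\kappa\tau^{-1}e^{-q/2}$. In the next lemma, the large factor $\kappa$ multiplies only an exponentially small tail.

**Lemma 3.** *Let $q\ge3$.*

*(a) Suppose that $x\in L^2(0,\infty;X)$ agrees on $(0,t_0)$ with $[v]$, where $v=0$ for $t<0$. Then $\operatorname{dist}(\Lambda x,\mathcal G_\tau)\lesssim\varepsilon\|x\|$.*

*(b) For $\xi=(\mathbf v,H(D)\mathbf v)$ and $v=1_{(0,t_0)}E\mathbf v$,*

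$$
\|[v]-E\xi\|_{(-\infty,t_0)}\le2\kappa\|e^{t_0-t}E\mathbf v\|_{(-\infty,0)}\lesssim\varepsilon\|\mathbf v\|_\tau .
$$

**Proof.** (a) By causality we may take $v=0$ for $t>t_0$, so that $\|v\|\le\|x\|$. The function $x-[v]$ is supported in $t\ge t_0$, and $\|e^{-t}(x-[v])\|\le3\kappa\|x\|$. By (3.3), each component of $\Lambda(x-[v])$ has norm $\lesssim\varepsilon\|x\|$. Now use Lemma 1 and $N\tau\le1$.

(b) By Lemma 1, $E\xi-[v]=[1_{(-\infty,0)}E\mathbf v]$ on $(-\infty,t_0)$. Apply (3.1), and then (3.3) together with $\tau\sum_n\|v_n\|\le\|\mathbf v\|_\tau$. ∎

The next lemma compares Laguerre coefficients with cell averages. Write

$$
\operatorname{osc}(x,h)=\sup_{|h'|\le h}\|x(\cdot+h')-x\|_{\mathbb R}.
$$

**Lemma 4.** *Let $x\in L^2(\mathbb R;X)$ be supported in $[-1,2]$. With all indices $n\ge0$ kept,*

$$
\|(\Lambda-Q)x\|_\tau\lesssim\operatorname{osc}(x,\tau^{2/3}).
$$

*If $x\in H^3(\mathbb R;X)$, then also $\|(\Lambda-Q)x\|_\tau\lesssim\tau^2\|x'''\|$.*

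**Proof.** First let $x\in H^3$ be supported in $[-2,3]$, and write $x(t)=\int F(\omega)e^{i\omega t}d\omega$. Put $t_n^*=(n+\frac12)\tau$ and $\omega=\mu\tan(\nu/\mu)$. By (2.2) and direct integration,

$$
(\Lambda e^{i\omega\cdot})_n=\cos(\nu/\mu)\,e^{i\nu t_n^*},\qquad (Qe^{i\omega\cdot})_n=\operatorname{sinc}(\omega/\mu)\,e^{i\omega t_n^*},
$$

where $\operatorname{sinc}\theta=\sin\theta/\theta$.

Both $\Lambda$ and $Q$ are contractions on $L^2(\mathbb R)$. At a cost $\lesssim\tau^3\|x'''\|$, we may thus discard the frequencies $|\omega|>\mu$ in $\Lambda x$ and $|\omega|>\pi\mu/4$ in $Qx$. The remaining difference is

$$
\int_{|\nu|\le\pi\mu/4}\Big[F\big(\mu\tan\tfrac\nu\mu\big)\sec\tfrac\nu\mu-F(\nu)\operatorname{sinc}\tfrac\nu\mu\Big]e^{i\nu t_n^*}\,d\nu .
$$

As $\pi\mu/4<\pi/\tau$, Bessel's inequality bounds its $\tau$-norm by $\sqrt{2\pi}$ times the $L^2$ norm of the bracket.

For $0\le\theta\le1$ put $\nu_\theta=\nu+\theta(\mu\tan(\nu/\mu)-\nu)$. Then $d\nu_\theta/d\nu\ge1$ and $|\partial_\theta\nu_\theta|\lesssim\tau^2|\nu_\theta|^3$. Minkowski's inequality gives

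$$
\|F(\nu_1)-F(\nu_0)\|\lesssim\tau^2\|\omega^3F'\|.
$$

Also $|\sec(\nu/\mu)-\operatorname{sinc}(\nu/\mu)|\lesssim\tau^2\nu^2$. By Plancherel's theorem and Poincaré's inequality, the bracket has norm

$$
\lesssim\tau^2\big(\|(tx)'''\|+\|x''\|\big)\lesssim\tau^2\|x'''\|.
$$

For general $x$, let $x^h$ be a mollification at scale $h=\tau^{2/3}\le1$. Then $\|x-x^h\|\le\operatorname{osc}(x,h)$ and $\|(x^h)'''\|\lesssim h^{-3}\operatorname{osc}(x,h)$. This proves the first assertion. ∎

The regularity needed to apply Lemma 4 follows from optimality alone.

**Lemma 5.** *Let $f\in H^1(0,1;X)$, and let $x$ be its projection onto $\mathcal G$, extended by zero. Then $\operatorname{osc}(x,h)^2\lesssim h\|f\|_{H^1}^2$ for $0<h\le1$.*

**Proof.** Let $\tilde f$ be an extension of $f$ supported in $[-1,2]$, with $\|\tilde f\|_{H^1}\lesssim\|f\|_{H^1}$. The delayed function $x_h=x(\cdot-h)$ restricts to an element of $\mathcal G$. Hence $f-x$ is orthogonal to $x-x_h$ on $(0,1)$, and

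$$
\tfrac12\|x-x_h\|_{\mathbb R}^2=\operatorname{Re}\langle x,x-x_h\rangle_{(0,1)}=\operatorname{Re}\langle f,x-x_h\rangle_{(0,1)}.
$$

The last inner product equals

$$
\langle\tilde f-\tilde f(\cdot+h),x\rangle_{\mathbb R}-\langle\tilde f,x-x_h\rangle_{(1,1+h)}.
$$

Its modulus is at most $h\|\tilde f'\|\|f\|+\sqrt h\,\|\tilde f\|_\infty\|x-x_h\|_{\mathbb R}$. Young's inequality finishes the proof. ∎

**Theorem 6.** *Assume (A), $g\in H^1(0,1;Y)$ and $N\ge6\ell$. Take $\tau=1/N$ and $\delta=(6\ell/N)^{2/3}$. Let $u$ solve (1.1), and let $\mathbf u$ solve (2.1) with $\mathbf g=Qg$. Read grid vectors as piecewise constant functions. Then each of*

$$
|V_\tau-V|,\qquad \|G(D)\mathbf u-G(\partial_t)u\|^2+\gamma\|\mathbf u-u\|^2,\qquad \mathcal J(\hat u)-V \tag{3.4}
$$

*is at most $C(\ell/N)^{2/3}\|g\|_{H^1}^2$, where $C$ is an absolute constant.*

**Proof.** Here $q=6\ell$, so $\varepsilon\le\tau^2\le\tau^{2/3}\le\delta$. We work with a general $f\in H^1(0,1;X)$ of norm one, so that the reversal principle applies. Let $x$ be its projection onto $\mathcal G$, put $r=f-x$, and let $\mathbf x$ be the projection of $Qf$ onto $\mathcal G_\tau$. Define $\tilde f$ and $x_\delta$ as in the proof of Lemma 5.

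On $(0,1+\delta)$, the function $x_\delta$ is the trajectory of a delayed control. Lemma 3(a) gives

$$
\operatorname{dist}(\Lambda x_\delta,\mathcal G_\tau)\lesssim\delta . \tag{3.5}
$$

*The value.* By Lemma 4, $\|Qf-\Lambda\tilde f\|_\tau\lesssim\delta$. By (3.3), cutting $\tilde f$ off at $t=1+\delta$ changes $\Lambda\tilde f$ by $\lesssim\delta$. Since $\Lambda$ is a contraction, (3.5) yields

$$
\operatorname{dist}(Qf,\mathcal G_\tau)\le\|\tilde f-x_\delta\|_{(0,1+\delta)}+C\delta .
$$

Furthermore,

$$
\|\tilde f-x_\delta\|_{(0,1+\delta)}^2=\|f\|_{(0,\delta)}^2+\|\tilde f(\cdot+\delta)-x\|_{(0,1)}^2\le\|r\|^2+C\delta .
$$

This proves the first of the two inequalities

$$
\|Qf-\mathbf x\|_\tau^2\le\|r\|^2+C\delta,\qquad\|\mathbf x\|_\tau^2\le\|x\|^2+C\delta ,
$$

and the second follows by reversal. The left sides add up to $\|Qf\|_\tau^2\ge\|r\|^2+\|x\|^2-\tau^2$. Therefore

$$
\big|\,\|Qf-\mathbf x\|_\tau^2-\|r\|^2\big|\lesssim\delta .
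$$

*The optimal pair.* By (3.5) and Lemmas 4 and 5,

$$
\operatorname{dist}(Qx,\mathcal G_\tau)\le\|(Q-\Lambda)x\|_\tau+\|x-x_\delta\|_{\mathbb R}+C\delta\lesssim\sqrt\delta .
$$

Reversal gives $\operatorname{dist}(Qr,\mathcal G_\tau^\perp)\lesssim\sqrt\delta$. Because $Qf=Qx+Qr$,

$$
\|\mathbf x-Qx\|_\tau^2=\operatorname{dist}(Qx,\mathcal G_\tau)^2+\operatorname{dist}(Qr,\mathcal G_\tau^\perp)^2 . \tag{3.6}
$$

Together with $\|x-Qx\|\lesssim\operatorname{osc}(x,\tau)$, this gives $\|\mathbf x-x\|^2\lesssim\delta$.

*The reconstructed control.* Now let $f=(0,g)$ and $\hat x=[\sqrt\gamma\hat u]|_{(0,1)}\in\mathcal G$. By Lemma 3(b),

$$
\|\hat x-x\|\le C\delta+\|\mathbf x-Qx\|_\tau+\|EQx-x_\delta\|_{(-\infty,1+\delta)}+\|x_\delta-x\|_{\mathbb R}.
$$

Put $x^\flat(t)=x(1-t)$. Expansion in the Laguerre basis shows that the third term equals $\|(Q-\Lambda)x^\flat\|_\tau$ with all indices kept. By Lemmas 4 and 5 it is $\lesssim\sqrt\delta$. Since $f-x\perp\mathcal G$, we obtain $\mathcal J(\hat u)-V=\|\hat x-x\|^2\lesssim\delta$. ∎

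**Remark 1.** For $0<\epsilon\le\frac12$, an accuracy $\epsilon\|g\|_{H^1}^2$ in (3.4) is reached with $N=\mathcal O(\epsilon^{-3/2}\log(\kappa/\epsilon))$ steps. The cost $\mathcal J(\hat u)$ is evaluated with the exact dynamics. For $A=L_h$ the bound is uniform in the spatial mesh, the coefficient $a\ge0$ and the two regions.

Second order can be recovered when $G$ decays at high frequencies. Consider the stronger assumption

**(S)** (A) holds, and $\|G(s)\|\le Me^{-\beta\sqrt{|s|}}$ on $\operatorname{Re}s>1$ for some $\beta>0$.

Example 1 verifies (S) for the heat equation with separated regions. Under (S), the observation remains smooth for a short time beyond the horizon, with bounds free of powers of $\kappa$.

**Lemma 7.** *Assume (S). There are $C_\beta$, depending only on $\beta$, and $d\in(0,1)$ with $d^{-1}\le C_\beta\ell^3$, such that the following holds. If $v\in L^2(0,\infty;U)$ and $z=H(\partial_t)v$, then*

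$$
\|z^{(k)}\|_{(-\infty,1+d)}\le C_\beta d^{-k}\big(\|z\|_{(0,1)}+\|v\|_{(0,\infty)}\big),\qquad0\le k\le3 .
$$

**Proof.** Let $K=\max\{2,8/\beta^2\}$, $p=\lceil K\ell\rceil$, $\sigma=K\ell^2$ and $d=1/(p\sigma)$. Define

$$
\psi_0(s)=\frac{e^{-ds}}{(1+ds)^3}\,\frac\sigma{\sigma+s},\qquad\psi=1-(1-\psi_0)^p .
$$

On $\operatorname{Re}s\ge0$ we have $|1-e^{-ds}(1+ds)^{-3}|\le4d|s|$. Hence

$$
|1-\psi_0(s)|\le\Big(1+\frac4p\Big)\Big|\frac s{\sigma+s}\Big|,\qquad|1-\psi(s)|\le e^4\Big|\frac s{\sigma+s}\Big|^p. \tag{3.7}
$$

Put $\varphi(s)=(1+ds)^3e^{ds}\psi(s)$. From $\psi=\psi_0\sum_{k<p}(1-\psi_0)^k$ we get

$$
|\varphi(s)|\le\frac{e^4}{d\,|\sigma+s|}.
$$

For $|s|\ge1/d$ this is at most $e^4$. For $|s|\le1/d$, (3.7) gives $|\varphi(s)|\le8e(1+e^4)$. Thus $|\varphi|\lesssim1$ on $\operatorname{Re}s\ge0$.

Next put $\rho(s)=(1+ds)^3(1-\psi(s))H(s)$ on $\operatorname{Re}s>1$. If $|s|\le\sigma/2$, then $\|\rho(s)\|\lesssim\kappa2^{-p}\le1$. If $|s|\ge\sigma/2$, then $\beta\sqrt{|s|}/2\ge\ell$, so

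$$
\|\rho(s)\|\lesssim(1+|s|)^3e^{-\beta\sqrt{|s|}/2}\le C_\beta.
$$

By construction,

$$
(1+d\partial_t)^3z=\varphi(\partial_t)z(\cdot-d)+\rho(\partial_t)v .
$$

By causality, the right side has norm at most $C_\beta(\|z\|_{(0,1)}+\|v\|)$ on $(-\infty,1+d)$. Finally, $(ds)^k(1+ds)^{-3}$ is bounded by one on $\operatorname{Re}s>0$ for $k\le3$, and so defines a causal contraction. ∎

**Theorem 8.** *Assume (S) and $g\in H^3(0,1;Y)$. Let $\tau=1/N$, let $u$ solve (1.1), and let $\mathbf u$ solve (2.1) with $\mathbf g=Qg$. Then*

$$
\|G(D)\mathbf u-QG(\partial_t)u\|_\tau+\sqrt\gamma\|\mathbf u-Qu\|_\tau\le C_\beta\tau^2\ell^{11}\|g\|_{H^3},
$$

*and $|V_\tau-V|\le C_\beta\tau^2\ell^{11}\|g\|_{H^3}^2$.*

**Proof.** Let $\|g\|_{H^3}=1$, take $d$ from Lemma 7, and put $\delta=(6\tau\ell)^{2/3}$. If $\delta>d/2$, then $\tau^2\ell^{11}\ge1/C_\beta$ and both claims are trivial. Assume therefore that $\delta\le d/2$. We keep the notation $f,x,r,\mathbf x$ from the proof of Theorem 6.

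Extend $v=\sqrt\gamma u$ by zero and let $z=H(\partial_t)v$ on $\mathbb R$. Let $\tilde g$ be an extension of $g$ supported in $[-1,2]$, with $\|\tilde g\|_{H^3}\lesssim1$. Define

$$
\tilde v=H(\partial_t)^*\big(1_{(-\infty,1)}(\tilde g-z)\big),
$$

where $H(\partial_t)^*$ is the anticausal adjoint. Then $\tilde v=0$ for $t>1$. Also $\tilde v=v$ on $(0,1)$, because $r=(-v,g-z)\in\mathcal G^\perp$.

Lemma 7 and its reversed form bound the $k$th derivatives of $z$ and $\tilde v$ in $L^2(-d,1+d)$ by $C_\beta d^{-k}$, for $k\le3$. Choose a cutoff $\theta$ supported in $(-d,1+d)$, equal to one on $[-d/2,1+d/2]$, with $|\theta^{(k)}|\lesssim d^{-k}$. The functions

$$
\tilde x=\theta\,(\tilde v,z),\qquad\tilde r=\theta\,(-\tilde v,\tilde g-z)
$$

extend $x$ and $r$. Their $L^2$ norms are at most $C_\beta$, and their third derivatives have norm at most $C_\beta d^{-3}$.

On $(0,1+\delta)$ we have $\tilde x=[v]$. Lemmas 3(a) and 4 give

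$$
\operatorname{dist}(Qx,\mathcal G_\tau)\le C_\beta(\tau^2d^{-3}+\varepsilon)\le C_\beta\tau^2\ell^9.
$$

The same argument applies to the reversal of $\tilde r$ and bounds $\operatorname{dist}(Qr,\mathcal G_\tau^\perp)$. Now (3.6) gives the first claim.

For the second, use $V=\|f\|^2-\langle f,x\rangle$ and its discrete analogue:

$$
|V_\tau-V|\le\|f-Qf\|^2+\|f-Qf\|\,\|x-Qx\|+\|\mathbf x-Qx\|_\tau .
$$

Here $\|f-Qf\|\le\tau$ and $\|x-Qx\|\le C_\beta\tau/d$. ∎

## 4. Near-Optimality of the PinT Method

In this section the parameters are those of (2.4), and $R=2e^2m/\delta$. By (2.5),

$$
|\hat w(s)|\le e^{-2m}(R/|s|)^m,\qquad\operatorname{Re}s\ge0. \tag{4.1}
$$

The method will be compared with a problem whose control starts at $2\delta$ and whose horizon ends at $1+\delta$:

$$
V_\delta=\min\big\{\|G(\partial_t)u-g\|_{(0,1+\delta)}^2+\gamma\|u\|_{(0,1+\delta)}^2:\ u=0\text{ for }t<2\delta\big\}.
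$$

**Lemma 9.** *The causal function $k=b(\partial_t)^Nw$ satisfies $|k(t)|\le Re^{-m}$ for $t\le N\tau$.*

**Proof.** In the inversion formula

$$
k(t)=\frac1{2\pi i}\int_{i\mathbb R}b(s)^N\hat w(s)e^{st}\,ds,
$$

replace the segment $[-iR,iR]$ by the right semicircle of radius $R$. With $y=2\mu\operatorname{Re}s/(\mu^2+|s|^2)$ we have $|b(s)|^2=(1-y)/(1+y)\le e^{-2y}$. On the semicircle, for $t\le N\tau\le1$,

$$
|b(s)^Ne^{st}|\le\exp\Big(N\tau\operatorname{Re}s\,\frac{|s|^2}{\mu^2+|s|^2}\Big)\le e^{R^3\tau^2/4}\le e^m .
$$

The last step uses $\delta^{3/2}/\tau\ge30m$ and $2e^6<900$. By (4.1), the semicircle contributes at most $Re^{-m}/2$. On the two rays $|b|=1$, and they contribute at most $Re^{-2m}/\pi$. ∎

**Theorem 10.** *Assume (A). Let $g\in L^2(0,1+\delta;Y)$ be extended by zero, and let $g_{\rm high}$ be its Fourier component with frequencies $|\omega|>\omega_*$. With an absolute constant $C$,*

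$$
\mathcal J(u_{\rm PinT})^{1/2}\le\big(V_\delta+\|g_{\rm high}\|^2\big)^{1/2}+C\kappa\delta^{-3/2}e^{-m/2}\|g\| .
$$

**Proof.** Let $\|g\|=1$, $f=(0,g)$ and $E_j=e^{i\omega_jt}E$. Write $\|\cdot\|_-$ for the norm on $(-\infty,1)$, and put $\varepsilon_1=\kappa\delta^{-3/2}e^{-m/2}$. Since $q\ge30m$, we have $\varepsilon\lesssim\varepsilon_1$. Also $\kappa Re^{-m}\lesssim\varepsilon_1$.

Let $\mathcal G_{\tau,j}$ be the discrete graph of $H(s+i\omega_j)$. Conjugation by $e^{i\omega_jt}$ shows that the statements about $E$ in Lemmas 1 and 3(b) hold with $E_j$ and $\mathcal G_{\tau,j}$.

*Step 1: the filtered competitor lies almost in the range of $E_j$.* Let $v^\sharp$ be the scaled minimizer for $V_\delta$, extended by zero. It is supported in $[2\delta,1+\delta]$, and $\|v^\sharp\|\le1$. Put

$$
p_j=S_jv^\sharp,\qquad\Delta_j=\|p_j-E_jE_j^*p_j\|_- .
$$

The orthogonal complement of the range of $E_j$ consists of the functions $e^{i\omega_jt}(b(\partial_t)^N\phi)(1-t)$ with $\phi\in L^2(0,\infty;U)$. Pairing them with $p_j$ and using $w(t)=w(\delta-t)$ gives

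$$
\Delta_j^2=\int_0^\infty\Big\|\int k(1+\delta-t-t')\,e^{-i\omega_jt}v^\sharp(t)\,dt\Big\|^2dt' .
$$

The argument of $k$ is at most $1-\delta=N\tau$, and only $t'\le1$ contributes. If a function $\phi$ is supported in an interval of length one, periodization with period $\delta$ and Parseval's identity give

$$
\sum_j\Big\|\int e^{-i\omega_jt}\phi(t)\,dt\Big\|^2\le\delta(1+1/\delta)\|\phi\|^2\le2\|\phi\|^2.
$$

Lemma 9 therefore implies

$$
\sum_j\Delta_j^2\le2R^2e^{-2m}. \tag{4.2}
$$

*Step 2: the computed bands.* Let $\xi_j^\sharp\in\mathcal G_{\tau,j}$ have first component $E_j^*p_j$. By Lemma 1, $E_j\xi_j^\sharp=[E_jE_j^*p_j]$. The function $p_j$ vanishes for $t<0$. Splitting the norm at $t=0$ and using (3.1) and Lemma 3(b), we find

$$
\|E_j\xi_j^\sharp-[p_j]\|_-\le2\kappa\|e^{1-t}(E_jE_j^*p_j-p_j)\|_-\lesssim\kappa\Delta_j+\varepsilon\|p_j\|.
$$

Let $\xi_j\in\mathcal G_{\tau,j}$ be the scaled solution from step (b). Since $E_j$ is an isometry, $\xi_j$ minimizes $\|S_jf-E_j\xi\|_-$ over $\mathcal G_{\tau,j}$, and $\|\xi_j\|_\tau\le\|S_jf\|$. Put

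$$
v_j=\sqrt\gamma\,1_{(0,1)}E_j\mathbf u^{(j)},\qquad e_j=S_jf-[v_j].
$$

Compare $\xi_j$ with $\xi_j^\sharp$, and use Lemma 3(b) and $[p_j]=S_j[v^\sharp]$. This gives

$$
\|e_j\|_-\le\|S_j(f-[v^\sharp])\|_-+C\big(\kappa\Delta_j+\varepsilon\|p_j\|+\varepsilon\|S_jf\|\big).
$$

On $(-\infty,1)$, the filter $S_j$ reads only times before $1+\delta$. By (2.6), (4.2) and Minkowski's inequality,

$$
\Big(\sum_{|j|\le P}\|e_j\|_-^2\Big)^{1/2}\le V_\delta^{1/2}+C\varepsilon_1. \tag{4.3}
$$

*Step 3: the omitted bands.* For $|j|>P$ put $e_j=S_jf$. If $|\omega|\le\omega_*$, then $|\omega-\omega_j|\ge2\pi(3m+|j|-P)/\delta$. Since $6\pi m/\delta\ge R$, (4.1) gives

$$
\sum_{|j|>P}|\hat w(i\omega-i\omega_j)|^2\le2e^{-4m}\sum_{n\ge1}\Big(\frac{3m}{3m+n}\Big)^{2m}\le4e^{-4m}.
$$

For other $\omega$ the sum is at most one. Hence

$$
\sum_{|j|>P}\|e_j\|^2\le\|g_{\rm high}\|^2+4e^{-4m}. \tag{4.4}
$$

*Step 4: recombination.* By (2.6) and the causality of $S_j^*$,

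$$
f-[\sqrt\gamma\,u_{\rm PinT}]=\sum_{j\in\mathbb Z}S_j^*\big(1_{(-\infty,1)}e_j\big)\quad\text{on }(0,1).
$$

Again by (2.6), the squared norm of the right side is at most $\sum_j\|e_j\|_-^2$. Now apply (4.3) and (4.4). ∎

It remains to compare $V_\delta$ with $V$.

**Proposition 11.** *Assume (A).*

*(a) If $g\in H^1(0,1+\delta;Y)$, then $V_\delta\le V+C\delta\|g\|_{H^1}^2$ with an absolute constant $C$.*

*(b) If $g$ is the restriction of a measurable stationary random process with $\mathbb E\|g(t)\|^2=\sigma^2$, then $\mathbb EV_\delta\le\mathbb EV+2\delta\sigma^2$.*

**Proof.** Let $V'(g)$ be the optimal value on the horizon $(0,1-\delta)$. Then $V'(g)\le V$, and $\sqrt{V'}$ is a seminorm bounded by the $L^2$ norm. Time invariance gives

$$
V_\delta=\|g\|_{(0,2\delta)}^2+V'\big(g(\cdot+2\delta)\big).
$$

For (a), use $\|g\|_\infty\lesssim\|g\|_{H^1}$ and $\|g(\cdot+2\delta)-g\|_{(0,1-\delta)}\le2\delta\|g'\|$. For (b), take expectations. ∎

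**Remark 2.** For $0<\eta<1$, the last term in Theorem 10 is at most $\eta\|g\|$ with $m=\mathcal O(\log(\kappa/(\delta\eta)))$. Step (b) then solves $\mathcal O(\delta\omega_*+m)$ independent systems of $\mathcal O(\delta^{-3/2}m)$ steps each. Raising the bandwidth adds systems without enlarging them, and a long horizon $T$ enters their size only through $\log T$. On a square grid with $J$ points and the five-point matrix $L_h$, nested dissection [26] solves each system in $\mathcal O(N^3J^{3/2})$ arithmetic operations for arbitrary $\Omega_c$ and $\Omega_o$.

## 5. Examples and Lower Bounds

The examples in this section are analytical; no numerical experiments are reported.

**Example 1 (separated regions).** Let $A=-\nabla\cdot(a\nabla)$ on $L^2(\Omega)$ with Dirichlet conditions, where $a$ is measurable and $0<a_0\le a\le a_1$. Let $\Omega_c$ and $\Omega_o$ be measurable sets at distance $d_0>0$. We verify (S) by the Combes–Thomas argument [27].

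Let $y=(s+A)^{-1}\mathcal Bu$, and put

$$
\vartheta=\min\{d_0,\operatorname{dist}(\cdot,\Omega_c)\},\qquad\nu=\tfrac14\sqrt{|s|/a_1},\qquad\phi=e^{\nu\vartheta}y.
$$

Write $\mathcal E=\int a|\nabla\phi|^2$. Testing the equation with $e^{2\nu\vartheta}y$ gives

$$
\big|s\|\phi\|^2+\mathcal E\big|\le\|u\|\|\phi\|+\nu^2a_1\|\phi\|^2+2\nu\sqrt{a_1\mathcal E}\,\|\phi\|\le\|u\|\|\phi\|+\tfrac3{16}|s|\|\phi\|^2+\tfrac12\mathcal E .
$$

For $\operatorname{Re}s>0$ the left side is at least $(|s|\|\phi\|^2+\mathcal E)/\sqrt2$. Thus $\|\phi\|\le2\|u\|/|s|$. Since $\vartheta=d_0$ on $\Omega_o$, (S) holds with $M=2$ and $\beta=d_0/(4\sqrt{a_1})$.

**Example 2 (the reconstruction cannot be omitted).** Let $G(s)=1/s$, $g=1$, $\tau=1/N$ and $\gamma=N^{-6}$. The state $1-e^{-t/\sqrt\gamma}$ shows that $V\le\sqrt\gamma$.

The discrete observation is $\mathbf y=(I+\gamma D^{\rm T}D)^{-1}\mathbf 1$. The exact response to the piecewise constant control $\mathbf u$ is piecewise linear, with nodal values $2B_2^{-1}\mathbf y$. Since $\|D\|\le4N^2$ and $\|B_2^{-1}\|\le N$, these values differ from $(2,0,2,0,\dots)$ by at most $32/N$ in the $\tau$-norm. Hence $\mathcal J(\mathbf u)\ge\frac13-\mathcal O(1/N)$. In contrast, Theorem 6 gives $\mathcal J(\hat u)\lesssim(N^{-1}\log N)^{2/3}$.

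In the two lower bounds below, $U=Y=\mathbb C$, $M=1$, $g=1$ and $\kappa=\gamma^{-1/2}$.

**Theorem 12.** *There are absolute constants $K,c>0$ with the following property. Let $N\ge2$, $\tau=1/N$ and $K\log N\le\log\kappa\le N$. For $G=b^N$, the discrete optimal control is zero and*

$$
V_\tau-V\ge c\,(\ell/N)^{2/3}.
$$

*The other two quantities in (3.4), with $\hat u=0$, equal $V_\tau-V$.*

**Proof.** Since $G(s(z))=z^N$, we have $G(D)=0$, $\mathbf u=0$ and $V_\tau=1$. The last assertion follows from $\|x\|^2=1-V$.

Let $x=(v,z)$ be the continuous optimal pair, and extend $r=1-z$ by zero beyond $(0,1)$. Then

$$
\|r\|\le1,\qquad\|v\|\le1,\qquad V=\int_0^1r\,dt,\qquad v=\kappa\,(b(\partial_t)^N)^*r.
$$

Let $p$ be the projection of $r$ onto the span of $\lambda_0,\dots,\lambda_{N-1}$. The last identity gives $\|r-p\|_{(0,\infty)}\le1/\kappa$. Consequently, the entire function $\Phi(\zeta)=\int_1^\zeta p$ satisfies $|\Phi|\le1/\kappa$ on $[1,2]$.

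Let $|\zeta-1|\le\varrho\le\frac12$, so that $|\zeta|-\operatorname{Re}\zeta\le\varrho^2$. With $\eta=\sqrt\varrho$ and $n<N$, the exponent in (3.2) is at most

$$
N\eta+2N\varrho^{3/2}-N(1-\varrho)(\eta-\eta^3/12)\le4N\varrho^{3/2}.
$$

As $|p(\zeta)|\le\max_{n<N}|\lambda_n(\zeta)|$, we have on this disc

$$
|\Phi|\le\Gamma:=4N\varrho^{-1/2}e^{4N\varrho^{3/2}}.
$$

Slit the disc along $[1,1+\varrho)$. The harmonic measure of the slit at $1-\varrho/2$ is an absolute constant $\theta\in(0,1)$. Subharmonicity of $\log|\Phi|$ gives $|\Phi(1-\varrho/2)|\le\kappa^{-\theta}\Gamma$. Splitting the integral for $V$ at $1-\varrho/2$, we obtain

$$
V\le\sqrt{1-\varrho/2}+\kappa^{-\theta}\Gamma+\kappa^{-1}.
$$

Choose $\varrho=(\theta\log\kappa/(8N))^{2/3}\le\frac14$. If $K$ is large enough, then $\varrho\ge1/N$, and the last two terms total at most

$$
5N^{3/2}\kappa^{-\theta/2}\le\frac1{8N}\le\frac\varrho8.
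$$

Thus $V\le1-\varrho/8$. Finally, $\ell\lesssim\log\kappa$ in the stated range. ∎

The next result applies to methods other than Crank–Nicolson. Call an *evaluation* a request for $G(s_j)$ at a point with $\operatorname{Re}s_j>1$, where a repeated point returns the next derivative. For instance, a time discretization of the form $G(\mathcal D)$, with an $n\times n$ matrix $\mathcal D$ whose spectrum lies in that half-plane, is determined by $n$ evaluations.

**Theorem 13.** *Suppose a deterministic, possibly adaptive, algorithm accesses $G$ through at most $n\ge1$ evaluations. If it approximates $V$ with error less than $\frac14$ for every scalar $G$ satisfying (A) with $M=1$, then $n>\frac1{67}\log\kappa$.*

**Proof.** Run the algorithm on $G=0$, for which $V=1$, and let $s_j$ be the requested points. The Blaschke product

$$
G(s)=\prod_j\frac{\bar s_j}{s_j}\,\frac{s_j-s}{\bar s_j+s}
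$$

produces the same answers. It suffices to show that its optimal value is at most $\frac12$ when $\log\kappa\ge67n$.

Write $G=G_1G_2$, where $G_1$ contains the factors with $|s_j|\le32n$. On $\operatorname{Re}s\ge64n$ we have $|G_1^{-1}|\le3^n$. Hence the scaled control $v=\kappa^{-1}G_1^{-1}(\partial_t)1$ satisfies

$$
\|v\|_{(0,1)}\le\kappa^{-1}3^ne^{64n}\le\tfrac12 .
$$

Its observation is $z=G_2(\partial_t)1$.

For $|\omega|\le16n$, each factor of $G_2(i\omega)$ has modulus one and differs from one by at most $|\omega|/(8n)$. Therefore $|1-G_2(i\omega)|\le\min\{2,|\omega|/8\}$ for all real $\omega$. By Plancherel's theorem,

$$
\|1-z\|_{(0,\infty)}^2\le\frac1{2\pi}\int_{\mathbb R}\min\Big\{\frac4{\omega^2},\frac1{64}\Big\}\,d\omega=\frac1{2\pi}.
$$

Thus $V\le\frac14+\frac1{2\pi}<\frac12$. ∎

## 6. Concluding Remarks

For linear time-invariant tracking problems satisfying (A), with $H^1$ targets and a fixed small accuracy in the cost, the worst-case number of time steps has exact order $\log(1/\gamma)$. The Crank–Nicolson system of [1], with general control and observation operators, attains this order, and the reconstruction (2.3) turns its solution into a near-optimal control. The same transfer of trajectories gives a one-round PinT method with subproblems of logarithmic length.

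These results have limits. The PinT method returns a near-optimal control in the sense of Theorem 10; it does not solve a prescribed fine-grid system to arbitrary tolerance. For a general deterministic $L^2$ target, it is compared with $V_\delta$ rather than $V$. Control errors carry the weight $\sqrt\gamma$ with which they enter the cost. Terminal costs, inequality constraints and time-dependent coefficients are not covered, and the exponent $11$ in Theorem 8 is not claimed to be optimal. Whether the spatial mesh can also be coupled to $\gamma$ logarithmically is left open.

## References

[1] X.-L. Lin, S.-L. Wu, A parallel-in-time preconditioner for Crank–Nicolson discretization of a parabolic optimal control problem, J. Comput. Appl. Math. 451 (2024) 116106.

[2] S. Leveque, J. W. Pearson, Fast iterative solver for the optimal control of time-dependent PDEs with Crank–Nicolson discretization in time, Numer. Linear Algebra Appl. 29 (2022) e2419.

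[3] J. W. Pearson, A. J. Wathen, A new approximation of the Schur complement in preconditioners for PDE-constrained optimization, Numer. Linear Algebra Appl. 19 (2012) 816–829.

[4] S.-L. Wu, T. Zhou, Diagonalization-based parallel-in-time algorithms for parabolic PDE-constrained optimization problems, ESAIM Control Optim. Calc. Var. 26 (2020) 88.

[5] A. Bouillon, G. Samaey, K. Meerbergen, On generalized preconditioners for time-parallel parabolic optimal control, SIAM J. Sci. Comput. 46 (2024) A2298–A2323.

[6] S. Y. Hon, P. Y. Fung, X.-L. Lin, An optimal diagonalization-based preconditioner for parabolic optimal control problems, SIAM J. Matrix Anal. Appl. 47 (2026) 214–243.

[7] P. Y. Fung, S. Y. Hon, A diagonalization-based preconditioner for Crank–Nicolson discretized parabolic optimal control problems, arXiv:2612.23987.

[8] G. Garai, Continuous two-sided ParaDiag convergence for parabolic optimal control, arXiv:2612.17431.

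[9] A. Beigl, J. Sogn, W. Zulehner, Robust preconditioners for multiple saddle point problems and applications to optimal control problems, SIAM J. Matrix Anal. Appl. 41 (2020) 1590–1615.

[10] S. Shin, T. Faulwasser, M. Zanon, V. M. Zavala, A parallel decomposition scheme for solving long-horizon optimal control problems, arXiv:1903.01055.

[11] S. Särkkä, Á. F. García-Fernández, Temporal parallelisation of dynamic programming and linear quadratic control, arXiv:2104.03186.

[12] T. Apel, T. G. Flaig, Crank–Nicolson schemes for optimal control problems with evolution equations, SIAM J. Numer. Anal. 50 (2012) 1484–1512.

[13] D. Meidner, B. Vexler, A priori error analysis of the Petrov–Galerkin Crank–Nicolson scheme for parabolic optimal control problems, SIAM J. Control Optim. 49 (2011) 2183–2211.

[14] N. von Daniels, M. Hinze, M. Vierling, Crank–Nicolson time stepping and variational discretization of control-constrained parabolic optimal control problems, SIAM J. Control Optim. 53 (2015) 1182–1198.

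[15] H. W. Engl, M. Hanke, A. Neubauer, Regularization of Inverse Problems, Kluwer, 1996.

[16] F. Gaspoz, C. Kreuzer, A. Veeser, W. Wollner, Quasi-best approximation in optimization with PDE constraints, Inverse Problems 36 (2020) 014004.

[17] L. Eldén, Numerical solution of the sideways heat equation by difference approximation in time, Inverse Problems 11 (1995) 913–923.

[18] K. Steiglitz, The equivalence of digital and analog signal processing, Inform. Control 8 (1965) 455–467.

[19] V. Havu, J. Malinen, The Cayley transform as a time discretization scheme, Numer. Funct. Anal. Optim. 28 (2007) 825–851.

[20] A. Massoudi, M. R. Opmeer, T. Reis, Analysis of an iteration method for the algebraic Riccati equation, SIAM J. Matrix Anal. Appl. 37 (2016) 624–648.

[21] P. Brenner, V. Thomée, On rational approximations of semigroups, SIAM J. Numer. Anal. 16 (1979) 683–694.

[22] I. Daubechies, A. Grossmann, Y. Meyer, Painless nonorthogonal expansions, J. Math. Phys. 27 (1986) 1271–1283.

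[23] A. Gilloire, M. Vetterli, Adaptive filtering in subbands with critical sampling: analysis, experiments, and application to acoustic echo cancellation, IEEE Trans. Signal Process. 40 (1992) 1862–1875.

[24] C. Lubich, Convolution quadrature and discretized operational calculus I, Numer. Math. 52 (1988) 129–145.

[25] G. Szegő, Orthogonal Polynomials, 4th ed., American Mathematical Society, 1975.

[26] A. George, Nested dissection of a regular finite element mesh, SIAM J. Numer. Anal. 10 (1973) 345–363.

[27] J. M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, Comm. Math. Phys. 34 (1973) 251–270.
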